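# Bayesian Model Revision for Stationary Processes: A Characterization of the Symmetric Dirichlet Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian observes a stationary process on a finite state space and models it as a Markov chain of order $k$, raising $k$ from time to time. In each model the rows of the transition matrix are a priori independent, with a common distribution $F$ of full support. I show that all sufficiently slow revision schedules are consistent for every ergodic process if and only if $F$ is a symmetric Dirichlet distribution. For any other $F$, however smooth, slow revision fails in the strongest way: for a generic ergodic process, the posterior almost surely has the point mass at *every* stationary process as a limit point. Under a regularity condition on $F$, the same dichotomy holds for a single prior that mixes over all orders with rapidly decreasing weights.

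*Key Words and Phrases:* Bayesian consistency, model revision, Dirichlet prior, ergodic process

## 1 Introduction

Radner (2002) studied a decision-maker (DM) who learns about a process on a finite state space through Markov models of increasing order. The DM either spreads one prior over all orders, or passes from one order to the next at dates fixed in advance. Radner showed that a DM who revises slowly enough becomes confident of having found the truth. He asked whether the analysis of either procedure extends from Markov chains to all stationary processes.

A single realization reveals only its own ergodic component, so the most one can ask for is consistency at every ergodic process. I study this property for priors under which the rows of each transition matrix are independent draws from one distribution $F$ of full support. For any fixed order, the choice of $F$ has no effect on the limit of the posterior (Corollary 2). One would therefore expect that patience in revising the model makes the choice of $F$ harmless.

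This expectation is wrong. The main result (Theorem 11) is that *sufficiently slow revision is consistent for every ergodic process if and only if $F$ is a symmetric Dirichlet distribution.* For any other $F$, and a generic ergodic process, the DM becomes nearly certain, at one date or another, of every stationary hypothesis. No density or tail condition is imposed on $F$. Among priors with a continuous positive density on the closed simplex, only the uniform prior succeeds. Asymmetric Dirichlet priors, proper mixtures of Dirichlet priors, and Gaussian priors on the logits all fail. Theorem 12 gives the corresponding result for a single prior on all orders.

The reason is that the stationary distribution of a chain can depend on rarely observed transitions between well observed regions. In those rows the data do not swamp the prior. Under a symmetric Dirichlet prior, the posterior means obey the same conservation law as the transition counts. Under any other prior, some finite pattern of counts loses a fixed fraction of the probability flowing through it (Lemma 8). A model of high order has room for many copies of this pattern in series. The DM then concludes that the behavior making up almost all of his sample is hardly ever resumed once it has been interrupted.

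The classical background is Freedman (1963, 1965) and Diaconis and Freedman (1986). Freedman (1965) found wandering posteriors for a generic pair of prior and true distribution. Here the prior is a given, ordinary one. For dependent data, Lijoi, Prünster and Walker (2007) and Shalizi (2009) give sufficient conditions for the posterior to concentrate, in terms of transition densities or divergence rates. Papageorgiou and Kontoyiannis (2022) identify the limiting posterior on context trees of bounded depth. Csiszár and Shields (2000) show that the Bayesian estimate of the order can be inconsistent, and Ryabko (1988) shows that a mixture over orders predicts every stationary process well on average. None of these results determines which priors recover the law of every ergodic process.

Johnson (1932) characterized the symmetric Dirichlet prior by a postulate on its predictive probabilities (see Zabell, 1982). The last step of Lemma 8 is his passage from a linear predictive rule to the prior; here linearity is forced by consistency. The positive half of my results adapts the method of time reversal and flows that Sabot (2011, 2013) developed for random walks in Dirichlet environments.

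## 2 Preliminaries

Let $I=\{0,\dots,b-1\}$, with $b\ge2$, and let $S$ be the set of stationary processes with state space $I$. Metrize weak* convergence on $S$ by
$$\rho(p,q)=\sum_{m\ge1}2^{-m}\,\|p_m-q_m\|_{TV},$$
where $p_m$ is the law of $m$ consecutive symbols. Write $V(q,\epsilon)$ for the open ball of radius $\epsilon$ about $q$, and $D(q)$ for the Dirac measure at $q$. For a word $w$, the *periodic process* $p_w$ is the uniform distribution on the shifts of $www\cdots$. The space $S$ is compact, the periodic processes are dense, and the ergodic processes form a dense $G_\delta$ (Parthasarathy, 1961).

Throughout, $F$ is a probability measure on the simplex of probability vectors $\omega=(\omega_j)_{j\in I}$. I assume that $F$ has full support and gives mass one to the strictly positive vectors. It is *symmetric Dirichlet* if it has a density proportional to $\prod_j\omega_j^{a-1}$ for some $a>0$. For a vector $n$ of nonnegative integers, with sum $|n|$, put
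$$Z(n)=\int\prod_j\omega_j^{n_j}\,dF,\qquad F_n(d\omega)=\frac{\prod_j\omega_j^{n_j}F(d\omega)}{Z(n)},\qquad m_j(n)=\int\omega_j\,dF_n .$$
Let $e_j$ denote the $j$'th unit vector, and $\mathbf 1$ the vector of ones. Full support implies (Diaconis and Freedman, 1990) that
$$|n|\to\infty,\quad n/|n|\to y\quad\Longrightarrow\quad F_n\text{ converges to the point mass at }y. \tag{1}$$

Fix an order $k\ge1$. The *de Bruijn graph* has vertex set $I^k$. For each vertex $v$ and symbol $j$ it has an edge from $v$ to the word obtained by appending $j$ and deleting the first symbol. For a function $\chi$ on the edges, $\chi_v$ is its sum over the edges leaving $v$. A *circulation* is a nonnegative edge function whose inflow equals its outflow at every vertex.

A transition matrix is an edge function $\omega$ whose rows are probability vectors. If $\omega$ is strictly positive, it has a unique stationary vector $\pi$ and determines a process $\theta\in S$. The prior $\mu^k$ is the law of $\theta$ when the rows are independent with law $F$.

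A sample $x$ of length $T>k$ traces a path in the graph from an initial vertex $o$. Let $N_e$ be the number of times the path uses the edge $e$, and let $N(v)$ be the vector of counts on the edges leaving $v$. Let $P_N$ make the rows independent with laws $F_{N(v)}$. The posterior and the marginal likelihood are
$$\psi^k_T(d\omega)=\frac{\pi(o)P_N(d\omega)}{E_N\,\pi(o)},\qquad Z^k_T=\int\theta(x)\,d\mu^k=E_N\,\pi(o)\cdot\prod_vZ(N(v)). \tag{2}$$
I also regard $\psi^k_T$ as a measure on $S$.

**Proposition 1** *Fix $k$ and a nonzero circulation $\beta$. Consider a sequence of random, strictly positive transition matrices. Suppose that the row at $v$ converges in probability to $(\beta_e/\beta_v)$ when $\beta_v>0$, and that the remaining rows are tight in the open simplex. Then the distance from $\pi$ to the convex hull of the normalized restrictions of $(\beta_v)$ to the connected components of $\beta$ tends to zero in probability.*

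**Proof.** Pass to a subsequence along which $(\omega,\pi)$ converges in law. The limit of $\pi$ is stationary for the limit of $\omega$. In the limiting chain, each component of $\beta$ is closed and irreducible, with stationary vector proportional to $(\beta_v)$. The other rows are strictly positive, so every other vertex leads to a component and is transient. This completes the proof.

Let $p^{(k)}$ be the Markov chain of order $k$ with the same $(k+1)$-dimensional marginal as $p$, and let $h_k(p)$ be its entropy rate. The first assertion below is a version of Corollary 8 of Radner (2002).

**Corollary 2** *For every $F$, $k$ and ergodic $p$, almost surely $\psi^k_T\to D(p^{(k)})$ and $T^{-1}\log Z^k_T\to-h_k(p)$.*

**Proof.** The circulation $p_{k+1}$ has one component, and the sample never leaves it. By (1), the ergodic theorem and Proposition 1, $\theta\to p^{(k)}$ in $P_N$-probability. The bounded factor $\pi(o)$ tends to $p_k(o)>0$, so the same holds under $\psi^k_T$. For the second assertion, bound $Z^k_T$ above by the maximum likelihood. Bound it below by integrating over a small open set of positive matrices close to that of $p^{(k)}$.

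I shall also use the following result of Sabot (2011, Lemma 1); see also Sabot and Tournier (2017, Lemma 3).

**Proposition 3** *Let $\nu$ be a strictly positive circulation on a finite, strongly connected directed graph. Let the rows of $\omega$ be independent Dirichlet vectors with parameters $\nu_e$. For an edge $e$ from $v$ to $y$, put $\check\omega_e=\pi(v)\omega_e/\pi(y)$. Then the vectors $(\check\omega_e: e\text{ enters }y)$ are independent Dirichlet vectors with parameters $\nu_e$.*

## 3 Bayesian Analysis at a Large Order

### 3.1 Symmetric Dirichlet Priors

For a symmetric Dirichlet prior, a set of words that is rare in the sample is also rare under the posterior, with constants that do not depend on $k$. For $A\subset I^k$, let $\hat p(A)$ be the fraction of the $T-k$ observed transitions that begin in $A$.

**Theorem 4** *Let $F$ be symmetric Dirichlet with parameter $a$. There are constants $C,c>0$ and $s\in(0,1]$, depending only on $a$ and $b$, such that for every $k$, every sample of length $T\ge b^{2k/s}$, and every $A\subset I^k$,*
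$$\int\pi(A)\,d\psi^k_T\le C\,[\hat p(A)+T^{-s/2}]^{c}.$$

A *unit flow* from $v$ to $y$ is a nonnegative edge function whose outflow minus inflow is $1_v-1_y$. Write $\|\cdot\|$ for the Euclidean norm of an edge function.

**Lemma 5** *There is $K=K(a,b)$ such that, for every $k$ and every path $\gamma$ from $v$ to $y$, some unit flow $\chi$ from $v$ to $y$ satisfies $\chi\le 1_\gamma+a/8$ and $\|\chi\|\le K$.*

**Proof.** Choose $m$ so large that $\sum_{t\ge0}\min(1/m,b^{-t})^{1/2}\le a/16$. Erase the loops of $\gamma$. If at most $2m$ edges remain, take their indicator.

Otherwise, carry the unit mass along $\gamma$ from $v$ to the uniform distribution on the first $m$ vertices of $\gamma$. From there, carry it to the uniform distribution on $I^k$ by appending $k$ independent uniform symbols. After $t<k$ symbols, no vertex has probability greater than $\min(1/m,b^{-t})$. Hence this part of the flow has norm at most $a/16$. The mirror image of the construction carries the mass to the last $m$ vertices of $\gamma$, and then along $\gamma$ to $y$. The two parts along $\gamma$ use disjoint sets of at most $m$ edges each, which proves the lemma.

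**Proof of Theorem 4.** All constants depend only on $a$ and $b$. Let $z$ be the last vertex of the sample path, and let $\chi^0$ be a unit flow from $z$ to $o$ given by Lemma 5. Then $\nu=a+N+\chi^0$ is a circulation. In this proof, expectations and $L^r$ norms refer to independent Dirichlet rows with parameters $\nu_e$. Put
$$\bar\nu(v)=\nu_v\Big/\sum_y\nu_y,\qquad f(v)=\pi(v)/\bar\nu(v),\qquad Y(\chi)=\sum_e\chi_e(\log\omega_e-E\log\omega_e),$$
and define $\check Y$ in the same way from $\check\omega$. By (2), the posterior has density proportional to $\Delta=f(o)e^{-Y(\chi^0)}$.

Represent each row as a vector of independent gamma variables divided by its sum. The sum is independent of the row, so Jensen's inequality gives
$$Ee^{Y(\chi)}\le\prod_e\exp\Big[\log\Gamma(\nu_e+\chi_e)-\log\Gamma(\nu_e)-\chi_e\frac{\Gamma'}{\Gamma}(\nu_e)\Big]\le e^{C\|\chi\|^2} \tag{3}$$
for any real edge function $\chi$ with $\nu+\chi\ge a/4$. By Proposition 3, the same bound holds for $\check Y$. Put $\tau=a/(24K)$. Hölder's inequality, with total exponent $1+2\tau$ on $Y$, shows that
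$$\big\|e^{\check Y(\chi)-Y(\chi')}\big\|_{L^{1+\tau}}\le C \tag{4}$$
whenever $\chi,\chi'\ge0$ have norm at most $3K$ and $\chi'\le\nu-a/2$. If $\chi$ is a unit flow from $v$ to $y$, then summing the definition of $\check\omega$ against $\chi$ gives
$$\log\frac{f(v)}{f(y)}=\check Y(\chi)-Y(\chi)+O(1). \tag{5}$$
Here I have used the boundedness of $\Gamma'(t)/\Gamma(t)-\log t$ for $t\ge a$.

Let $U$ be the set of visited vertices. For $v,y\in U$ there is a unit flow from $v$ to $y$ that is bounded by $N+\chi^0+a/4$ and has norm at most $3K$. Indeed, if a segment of the sample leads from $v$ to $y$, apply Lemma 5 to it. Otherwise apply the lemma to segments from $v$ to $z$ and from $o$ to $y$, which are disjoint in time, and add $\chi^0$. When $v=o$ the first case applies, so we may take $\chi'=\chi+\chi^0$ in (4). For arbitrary $v$ and $y$, multiply a flow from Lemma 5 by $s=\min(1,a/(2K))$. Thus (4) and (5) give
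$$\Big\|\frac{f(v)}{f(y)}\Big\|_{L^{1+\tau}}+\Big\|\frac{\Delta}{f(y)}\Big\|_{L^{1+\tau}}\le C\quad(v,y\in U),\qquad E\Big[\frac{f(v)}{f(y)}\Big]^s\le C\quad(\text{all }v,y). \tag{6}$$

Since $b^k\le T^{s/2}$, the mass $\bar\nu(U)$ is bounded below, and
$$\sum_{v\notin U}\bar\nu(v)^s\le CT^{-s/2},\qquad\bar\nu(A)\le\hat p(A)+CT^{-s/2}.$$
The identity $\sum_y\bar\nu(y)f(y)=1$, combined with (6), now has three consequences.

First, the Cauchy–Schwarz inequality gives $\sum_{y\in U}\bar\nu(y)/f(y)\ge\bar\nu(U)^2$. Hence $\Delta$, and $f(v)$ for $v\in U$, are bounded in $L^{1+\tau}$.

Second, Jensen's inequality gives $\sum_y\bar\nu(y)f(y)^{-s}\ge1$, so $Ef(v)^s\le C$ for every $v$. Therefore
$$E\pi(A)\le C\bar\nu(A)+E[\pi(U^c)^s]\le C[\hat p(A)+T^{-s/2}].$$

Third, $1/f(o)=\sum_y\bar\nu(y)f(y)/f(o)$. Treating $U$ and $U^c$ separately gives $Ef(o)^{-s}\le C$. Hence $E\log\Delta=E\log f(o)\ge-C$, and $E\Delta$ is bounded below.

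Hölder's inequality applied to $E[\Delta\,\pi(A)]/E\Delta$ completes the proof, with $c=\tau/(1+\tau)$.

**Corollary 6** *Let $F$ be symmetric Dirichlet, let $p$ be ergodic, and let $\epsilon>0$. There is an $m$ such that, almost surely for all large $T$, the inequality $\psi^k_T[V(p,\epsilon)]>1-\epsilon$ holds for every $k\ge m$ with $b^{2k/s}\le T$.*

**Proof.** Fix a word $h$ and $\delta>0$. Let $A_m$ be the set of words of length $m$ in which the frequency of $h$ differs from $p(h)$ by more than $\delta$. Every stationary $\theta$ satisfies $|\theta(h)-p(h)|\le\delta+\theta(A_m)$. Apply Theorem 4 to the vertices that begin with a word in $A_m$. By the ergodic theorem, the posterior mean of $\theta(A_m)$ is at most $Cp(A_m)^c+o(1)$, uniformly over the stated $k$. Ergodicity also gives $p(A_m)\to0$. Finitely many words $h$ control $\rho$ to any given accuracy, which completes the proof.

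### 3.2 All Other Priors

I now show that, for every other prior, a sample that closely resembles one process can convince the DM of any other.

**Theorem 7** *Suppose that $F$ is not symmetric Dirichlet. Let $p_0,q\in S$ and $\epsilon\in(0,1)$. There are an integer $k_0$ and an infinite set $\mathcal T$ of dates with the following property. For each $k\ge k_0$ and all sufficiently large $T\in\mathcal T$, some periodic process $p$ satisfies $\rho(p,p_0)<\epsilon$ and*
$$p\{x:\psi^k_T[V(q,\epsilon)]>1-\epsilon\}>1-\epsilon .$$

The proof requires three lemmas. For the first two, define a *tree over a word* recursively.

A tree over the empty word is a single edge, called a *leaf*, with count 1 and gain 1. A tree over the word $gj$, where $j\in I$, is built from $b$ trees over $g$. Their root edges, with counts $c_1,\dots,c_b$, enter a new vertex. This vertex carries a count vector $n$ with
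$$|n|=c_1+\dots+c_b,\qquad n_j\ge1.$$
The new root edge leaves this vertex and has count $n_j$. The *gain* of the new tree is $m_j(n)$ times the sum of the gains of the $b$ subtrees.

Thus the gain is the posterior expected flow through the root when one unit enters at each leaf. Let $\phi_g(c)$ be the least gain of a tree over $g$ with root count $c$, or $\infty$ if there is no such tree. Substituting a tree for each leaf of another shows that
$$\phi_{gh}(c)\le\phi_g(1)\,\phi_h(c). \tag{7}$$

**Lemma 8** *If $\phi_g(1)\ge1$ for every word $g$, then $F$ is symmetric Dirichlet.*

**Proof.** The count vector $\mathbf 1$ gives $1\le\phi_j(1)\le b\,m_j(\mathbf 1)$ for each $j$. The numbers $m_j(\mathbf 1)$ sum to one, so $\phi_j(1)=1$. By (7), $\phi_g(1)=1$ and $\phi_{jg}(c)\le\phi_g(c)$ for all $g$.

Consequently the average of $\phi_{gj}(c)$ over $g\in I^d$ decreases, as $d\to\infty$, to a limit $\Phi_j(c)\ge0$, with $\Phi_j(1)=1$. The limit is finite, because by sending all counts toward the root until the last vertex one can obtain any root count up to $b^{d+1}$. The average of $\phi_g(c)$ over $g\in I^d$ converges to $\Phi(c)=b^{-1}\sum_j\Phi_j(c)$.

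Let $n$ and $(c_i)$ be vectors of $b$ positive integers with the same sum. The definition of a tree gives
$$\Phi_j(n_j)\le m_j(n)\sum_i\Phi(c_i). \tag{8}$$
Sum over $j$, and then average over the $b$ cyclic permutations of $n$. The result is
$$\sum_i\Phi(n_i)\le\sum_i\Phi(c_i).$$
The two vectors can be interchanged, so this is an equality. Hence every inequality (8) is an equality.

In particular, $\sum_j\Phi_j(n_j)$ depends only on $|n|$. Moving one unit between two coordinates shows that all the increments $\Phi_j(c+1)-\Phi_j(c)$ have a common value $\kappa$. This value is nonnegative, since $\Phi_j\ge0$. Equality in (8) now reads
$$m_j(\mathbf 1+n)=\frac{1+\kappa n_j}{b+\kappa|n|}\qquad\text{for all }n\ge0 .$$
These predictive probabilities determine all moments of $F_{\mathbf 1}$. If $\kappa=0$, then $F_{\mathbf 1}$ is a point mass, contrary to full support. Otherwise $F_{\mathbf 1}$ is symmetric Dirichlet with parameter $1/\kappa$. Since $F$ is carried by the open simplex, it then has density proportional to $\prod_j\omega_j^{1/\kappa-2}$. This completes the proof.

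Call a word *primitive* if its cyclic rotations are distinct.

**Lemma 9** *If $F$ is not symmetric Dirichlet, then the processes $p_w$ are dense in $S$, where $w$ ranges over the primitive words of length at least 4 that contain every symbol and satisfy $\phi_w(1)<1$.*

**Proof.** By Lemma 8 there is a word $g$ with $\phi_g(1)<1$. Given $\delta>0$, use (1) to choose $c=b^r$ such that $b\,m_j(c\mathbf 1)\le e^\delta$ for all $j$.

Over any long word $h$, build a tree as follows. In the first $r$ levels, send all counts toward the root, so that the count reaches $c$. In the following levels, use the vector $c\mathbf 1$. At the last vertex, reduce the root count to 1. This gives $\phi_h(1)\le b^{r+1}e^{\delta|h|}$.

Now take $w=g^mh$ of large prime length, with $g^m$ occupying approximately a small fixed fraction $t$ of $w$. Choose $h$ to contain every symbol and to have word frequencies close to those of a given process. Then $w$ is primitive, and $p_w$ is close to that process. If $\delta$ is small relative to $t$, then (7) gives
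$$\phi_w(1)\le\phi_g(1)^m\,b^{r+1}e^{\delta|w|}<1$$
once $w$ is long enough, which proves the lemma.

The third lemma makes it unnecessary to assume anything about $F$ near the boundary of the simplex. For a positive random variable $Y$, put
$$r(Y)=EY^2/EY.$$
This is the mean of $Y$ under its size-biased law, so $EY\le r(Y)$. Write $j^+=j+1 \pmod b$.

**Lemma 10** *There are a constant $C_F$ and an infinite set $\mathcal R$ of positive integers with the following property. For each $R\in\mathcal R$ there are a number $\sigma>0$, a symbol $i$, and a count vector $n$ with $|n|=4$ and $n_i=0$, such that*

*(1) $r(\omega_j)\le C_FR\sigma/L$ under $F_{Le_{j^+}+e_j}$, for every $j$ and every integer $1\le L\le R$;*

*(2) $r\big(1/(1-\omega_i)\big)\le1/\sigma$ under $F_{Re_i+n}$.*

**Proof.** Define
$$\Lambda_j(L)=\int\omega_j^2\,\omega_{j^+}^L\,dF,\qquad\sigma(L)=\max_j\Big[1-\frac{\Lambda_j(L+1)}{\Lambda_j(L)}\Big].$$
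Since $\omega_j\le1-\omega_{j^+}$, the quantity $r(\omega_j)$ in part (1) is at most $\sigma(L)$. For the same reason, $\Lambda_j(L)\le L^{-2}$.

If $L\sigma(L)\le1$ for all large $L$, then $\Lambda_j(L)$ would be bounded below by a positive multiple of $1/L$. Hence $L\sigma(L)>1$ infinitely often. It follows that, for some $C_F$ and infinitely many $R$,
$$L\sigma(L)\le C_FR\sigma(R)\qquad\text{for all }L\le R.$$
Indeed, if $L\sigma(L)$ is unbounded, take its record times, and otherwise take the times at which it exceeds 1. This proves part (1), with $\sigma=\sigma(R)$.

For part (2), let $j$ attain the maximum in $\sigma(R)$. Put $i=j^+$, $y=1-\omega_i$, and $dH=\omega_j^2\omega_i^R\,dF$. Since $y^2=\sum_{j',j''\ne i}\omega_{j'}\omega_{j''}$,
$$\sigma=\frac{\int y\,dH}{\int dH}=\frac{\sum_{j',j''\neq i}\int y^{-1}\omega_{j'}\omega_{j''}\,dH}{\sum_{j',j''\neq i}\int y^{-2}\omega_{j'}\omega_{j''}\,dH}.$$
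For some pair $(j',j'')$, the ratio of the corresponding terms is at least $\sigma$. Taking $n=2e_j+e_{j'}+e_{j''}$ completes the proof.

**Proof of Theorem 7.** Put $\eta=\epsilon/10$. Choose $w$ as in Lemma 9, with $\rho(p_w,p_0)<\eta$, and let $\ell$ be its length. Choose a word $u$ that contains $0^\ell$ and a nonzero symbol, with $\rho(p_u,q)<\eta$. Let $\mathcal T$ consist of the dates
$$T=\lfloor(1+\eta)\ell R\rfloor,\qquad R\in\mathcal R.$$
An integer $d\ge2$, depending only on $F$, $w$ and $\eta$, will be chosen in Step 4. Fix any $k\ge k_0=\lceil10(d+\ell+|u|+1/\eta)\rceil$. All limits below are taken as $R\to\infty$ with $k$ fixed.

*Step 1: The cycle $G$ and its entrances.* Call a word *legal* if it occurs in $www\cdots$. A legal word of length at least $\ell$ has exactly one legal extension on each side, and $0^\ell$ is illegal. The *depth* of a vertex is $k$ minus the length of its longest legal suffix. The vertices of depth 0 form a cycle $G$ of length $\ell$.

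At a vertex of depth $i$, with $1\le i\le d$, exactly one outgoing edge continues the legal suffix. Call it the *forward edge*; it leads to depth $i-1$. Conversely, all $b$ edges into a vertex of depth $i$, with $1\le i<d$, are forward edges from depth $i+1$. Each vertex of $G$ is entered by one edge of $G$ and by $b-1$ forward edges from depth 1. The forward edges therefore form $\ell(b-1)$ complete $b$-ary trees, which are the only entrances to $G$.

Call the vertices of depth $d$ *sources*. An *exit* is an edge that leaves a vertex of depth less than $d$ and is neither a forward edge nor an edge of $G$. It leads to a vertex that ends in an illegal word of length $\ell+1$. If zeros are then appended, the last $k-d$ symbols always contain either this illegal word or $0^\ell$. Hence the depth remains greater than $d$.

*Step 2: The subgraph $B$.* For a source $s$, let $j(s)$ be the symbol on its forward edge. Form a cyclic word by concatenating $0^{k+1}\,s\,j(s)^+$ over all sources, followed by $0^{k+1}u^m$. Let $\beta$ be the circulation of its edge counts, $|\beta|$ its length, and $B$ its support. Choose $m$ so large that $(\beta_v/|\beta|)$ is within $\eta$, in total variation, of the $k$-dimensional marginal of $p_u$. The graph $B$ is strongly connected and has a loop at $0^k$.

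A legal subword of length $k-d$ cannot contain $0^\ell$, so it lies inside some $0^{\ell-1}s\,j(s)^+0^{\ell-1}$. It also cannot contain either of the illegal words
$$s_d\cdots s_{d+\ell},\qquad s_{k-\ell+1}\cdots s_k\,j(s)^+.$$
It must therefore end exactly at $s_k$. Thus $B$ contains no vertex of depth less than $d$. It contains each source $s$, with $\beta_s=1$, and leaves $s$ by the symbol $j(s)^+$.

*Step 3: The sample.* I first prescribe the counts outside $B$. Give the forward edge of each source count 1. In each entrance tree, the symbols at the remaining $d-1$ levels spell a legal word. This word consists of copies of $w$, with fewer than $\ell$ further symbols at each end. Over each copy of $w$, use the count vectors of a tree attaining $\phi_w(1)$, composed as in (7). At the other levels use $\mathbf 1$. Then
$$\text{every subtree of height }h\text{ has gain at most }C_w\lambda^h, \tag{9}$$
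where $C_w$ and $\lambda<1$ depend only on $F$ and $w$. The count vectors belong to a finite set that also depends only on $F$ and $w$.

The root edges bring a total count of $\ell(b-1)\ge4$ into $G$. Take $\sigma$, $i$ and $n$ from Lemma 10. Choose a vertex $v^*$ at which $G$ continues with the symbol $i$, and give it the count vector $Re_i+n$. Put the remaining exit count, $\ell(b-1)-4$, on an exit from another vertex of $G$. Conservation of counts then determines the counts on all edges of $G$, and each is $R+O(1)$. Continue each unit of exit count, from $G$ or from the trees, by appending zeros until a vertex of $B$ is first reached.

These counts decompose into laps of $G$ and *excursions*, one from each source to a vertex of $B$. Divide the laps as evenly as possible among the $\ell(b-1)$ excursions that enter $G$.

Now join the excursions cyclically. After each one, run the Markov chain on $B$ with transition probabilities $\beta_e/\beta_v$. Then follow a path in $B$ of a fixed length, chosen by a fixed rule, to the next source. Such paths exist because $B$ is strongly connected and has a loop. Give the Markov runs deterministic, nearly equal lengths, so that the closed walk has length $T-k$.

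Put $L=\eta\ell R/|\beta|$. With probability tending to one,
$$|N_e-L\beta_e|\le L^{2/3}\qquad\text{for all edges }e\text{ of }B. \tag{10}$$
Fix any outcome satisfying (10), and let $p$ be the resulting periodic process. Then $\rho(p,p_w)\le\eta+o(1)$, so $\rho(p,p_0)<\epsilon$. Every sample of length $T$ from $p$ has the same counts $N$, and its initial vertex $o$ lies in $G$ with probability greater than $1-2\eta$. From now on assume that $o\in G$.

*Step 4: The rates of entry and exit.* For $v\in G$, let $\xi_v$ be the probability under $\omega$ of leaving $G$ from $v$, and put $\xi=\sum_{v\in G}\xi_v$. For a source $s$, let $\zeta_s$ be the product of $\omega$ along the forward path from $s$ to $G$, and put $\zeta=\sum_s\zeta_s$. Under $P_N$, the variables $\xi$ and $\zeta$ are independent.

Write $y=\xi_{v^*}$. For each $t\ge0$,
$$E(y+t)^{-2}\le E[y^{-1}(y+t)^{-1}]\le r(1/y)\,E(y+t)^{-1}.$$
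The second inequality holds because $1/y$ is decreasing and $y/(y+t)$ is nondecreasing, so their covariance is nonpositive under the law weighted by $1/y$. Conditioning on $t=\xi-y$ and using Lemma 10 gives
$$r(1/\xi)\le1/\sigma. \tag{11}$$

To bound $r(\zeta)$, put $A=2C_FR\sigma/L$. By (10) and Lemma 10, $E\omega_e\le r(\omega_e)\le A$ for the forward edge $e$ of each source. For independent positive variables,
$$r\Big(\sum_iY_i\Big)\le\sum_iEY_i+\max_ir(Y_i),\qquad r(Y_1Y_2)=r(Y_1)\,r(Y_2).$$
On the other forward edges, $r(\omega_e)\le\gamma$ for some $\gamma<1$ depending only on $F$ and $w$, because only finitely many count vectors occur.

For a forward edge of height $h$, consider the sum, over the sources above it, of the products of $\omega$ down to and including that edge. By (9), its mean is at most $AC_w\lambda^h$. If $r_h$ is the largest value of $r$ among these sums, then
$$r_0\le A,\qquad r_{h+1}\le\gamma\,(bAC_w\lambda^h+r_h).$$
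Summing over the root edges gives
$$r(\zeta)\le A\,\delta_d, \tag{12}$$
where $\delta_d$ depends only on $F$, $w$ and $d$, and tends to zero as $d\to\infty$. Choose $d$ so that $4C_F\delta_d\le\eta^3$.

Let $P^*$ be the probability measure proportional to $(\zeta/\xi)P_N$. By (11), (12) and the definition of $L$,
$$\frac{2\ell}{|\beta|}\,E^*[\zeta/\xi]=\frac{2\ell}{|\beta|}\,r(\zeta)\,r(1/\xi)\le\frac{4C_F\delta_d}{\eta}\le\eta^2. \tag{13}$$

*Step 5: The posterior.* Proposition 1 applies under $P^*$, with components $G$ and $B$. To see this, note that weighting by $\zeta$ produces a finite mixture of product measures, in each of which the counts along one forward path are raised by 1. Weighting by $1/\xi$ affects only the rows on $G$, and makes $\xi$ stochastically smaller. Thus, by (1), the rows on $G$ and $B$ converge. The other rows are tight, since their counts are bounded.

Writing $o^*(1)$ for terms that tend to zero in $P^*$-probability, we obtain $\xi=o^*(1)$ and
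$$\pi(v)=\pi(G)\frac{1_G(v)}{\ell}+[1-\pi(G)]\frac{\beta_v}{|\beta|}+o^*(1). \tag{14}$$

By (2), the posterior has density proportional to $\Delta=\pi(o)\,\xi/\zeta$ with respect to $P^*$. The stationary flows out of and into $G$ are equal, so Step 1 gives the exact identity
$$\sum_{v\in G}\pi(v)\xi_v=\sum_s\pi(s)\zeta_s. \tag{15}$$
If $v'$ follows $v$ on $G$, then $\pi(v')\ge\pi(v)(1-\xi_v)$. This has two consequences. First, the left side of (15) is at least
$$\pi(o)\Big[1-\prod_{v\in G}(1-\xi_v)\Big]\ge\pi(o)\,\xi/\ell,$$
so that $\Delta\le\ell$ always. Second, $\pi(v)/\pi(o)=1+o^*(1)$ for $v\in G$. Substituting this and (14) in (15) gives
$$\Delta=\frac{1-\pi(G)}{|\beta|}+o^*(1),\qquad\pi(G)=[1+o^*(1)]\,\ell\,\Delta\,\frac{\zeta}{\xi}. \tag{16}$$

Hence $\pi(G)\le(2\ell/|\beta|)\,\zeta/\xi$ with $P^*$-probability tending to one, and (13) yields $E^*\pi(G)\le\eta^2+o(1)$. Since $\Delta$ is bounded, (16) shows that $E^*\Delta$ is bounded away from zero, and that
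$$\int\pi(G)\,d\psi^k_T=\frac{E^*[\pi(G)\Delta]}{E^*\Delta}\le\frac{\eta^2}{1-\eta^2}+o(1).$$
The posterior has bounded density with respect to $P^*$, so (14) also holds in posterior probability. Therefore, with posterior probability at least $1-2\eta-o(1)$, the vector $\pi$ is within $2\eta$ of $(\beta_v/|\beta|)$ in total variation. On this event,
$$\rho(\theta,q)\le2\eta+\eta+2^{-k}+\rho(p_u,q)<\epsilon .$$
This completes the proof of the theorem.

## 4 Model Revision

A *schedule* is a strictly increasing sequence of dates $t(k)$. At a date $T$ with $t(k)\le T<t(k+1)$, the DM holds the posterior $\Psi_T=\psi^k_T$.

**Theorem 11** *For every $F$ there is a sequence $t_0(k)$ such that the following holds for each schedule with $t(k)\ge t_0(k)$ for all large $k$.*

*(1) If $F$ is symmetric Dirichlet, then $\Psi_T\to D(p)$ almost surely, for every ergodic $p$.*

*(2) If $F$ is not symmetric Dirichlet, then there is a dense $G_\delta$ subset of $S$, consisting of ergodic processes, such that for each $p$ in this set, almost surely every $D(q)$ with $q\in S$ is a limit point of $\{\Psi_T\}$.*

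**Proof.** For part (1), take $t_0(k)=b^{2k/s}$ and apply Corollary 6.

For part (2), fix a countable dense set $S_0\subset S$. List the triples $(p_0,q,\epsilon)$ with $p_0,q\in S_0$ and $\epsilon\in(0,1)$ rational. Choose $t_0(k)$ to be "sufficiently large," in the sense of Theorem 7, for each of the first $k$ triples whose $k_0$ is at most $k$. Then, for any triple, the conclusion of Theorem 7 holds for $\Psi_T$ at all large dates in the corresponding set $\mathcal T$. Here it matters that $\mathcal T$ does not depend on $k$.

For $q\in S_0$ and $n\ge2$, let $O(q,n)$ be the set of $p\in S$ such that, for some $T\ge n$,
$$p\{x:\Psi_T[V(q,1/n)]>1-1/n\}>1-2^{-n}.$$
This set is open, since each of the events is a cylinder set. It is dense by the preceding paragraph. By Baire's theorem, the ergodic processes that belong to every $O(q,n)$ form a dense $G_\delta$.

For such a process and each $q\in S_0$, the Borel–Cantelli lemma gives a sequence of dates along which $\Psi_T\to D(q)$ almost surely. The set of limit points is closed, which completes the proof.

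If the true process is stationary but not ergodic, part (1) and the ergodic decomposition show that the posterior converges to the ergodic component of the realization. The failure in part (2) is not caused by forbidden words, since a generic process gives positive probability to every word.

For any single ergodic process, Corollary 2 supplies a consistent schedule, whatever $F$ may be. What distinguishes the symmetric Dirichlet prior is that "slowly enough" can be specified without knowing the process.

The theorem concerns slow schedules, as Radner's question does. I have not determined whether some other $F$ could be consistent for all ergodic processes under a specially chosen faster schedule.

## 5 A Single Prior on All Orders

Now let $\mu=\sum_{k\ge1}\alpha_k\mu^k$, with strictly positive weights summing to one. Its posterior is the average of the posteriors for the separate orders, with weights proportional to $\alpha_kZ^k_T$. Call $F$ *regular* if it has a density lying between two positive multiples of a Dirichlet density, with parameters $(a_j)$ that need not be equal.

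**Theorem 12** *(1) If $F$ is symmetric Dirichlet and $\alpha_k=O\big((2b)^{-t_0(k)}\big)$, where $t_0(k)=b^{2k/s}$, then $\mu$ is consistent for every ergodic process.*

*(2) If $F$ is regular but not symmetric Dirichlet, and $\alpha_k$ decreases faster than every power of $k$, then the posteriors of $\mu$ satisfy the conclusion of Theorem 11(2).*

Part (2) covers geometric and Poisson weights, and all positive weights that decrease faster.

**Proof.** For part (1), Corollary 2 gives $Z^1_T\ge b^{-T}e^{-o(T)}$. The orders with $t_0(k)>T$ have total prior weight $O((2b)^{-T})$, so their posterior weight vanishes. Corollary 6 covers the remaining orders $k\ge m$. For each $k<m$ there are two possibilities. If $p^{(k)}=p$, then $\psi^k_T\to D(p)$. Otherwise $h_{k'}(p)<h_k(p)$ for some $k'$, and the posterior weight of $k$ vanishes by Corollary 2. This proves part (1).

For part (2), it suffices to prove the conclusion of Theorem 7 for the posterior of $\mu$, since the category argument is then unchanged. Use the construction of that theorem with $k=k_0$, but keep the Markov runs in Step 3 random.

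Call a starting position *early* if it lies in a run around $G$, at least $\eta R/b$ steps before the end of that run. These positions are deterministic, and for large $R$ they form more than a fraction $1-2\eta$ of all positions. Fix one, and let $W(x)$ be the probability that the construction produces the sample $x$ from it. I shall show that, uniformly over early positions,
$$\sum_{k'\ne k}\alpha_{k'}Z^{k'}_T\Big/Z^k_T\to0\quad\text{in }W\text{-probability}. \tag{17}$$
By Fubini's theorem, some outcome satisfying (10) then gives the order $k$ posterior weight $1-o(1)$ from all but a vanishing fraction of the early positions. Steps 4 and 5 apply to that outcome and finish the argument.

Let $\bar Z^{k'}$ denote the product over vertices in (2), at order $k'$. Then $Z^{k'}_T\le\bar Z^{k'}$. At order $k$, regularity gives $E_N\zeta\asymp1/L$ and $E_N\xi\asymp1/L$. Thus
$$E_N\pi(o)=E^*\Delta\cdot E_N[\zeta/\xi]\ge E^*\Delta\cdot E_N\zeta/E_N\xi$$
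is bounded below, and $Z^k_T\asymp\bar Z^k$.

Fix a vertex $v_0=c\,0^{k-1}$ of $B$, with $c\ne0$. The cyclic word of Step 2 has no maximal run of exactly $k-1$ zeros, so in the sample $v_0$ is always followed by 0. I now treat four ranges of $k'$.

*Orders below $k$.* The vertices $v_0$ and $0^k$ have the same last $k-1$ symbols, and both have counts of order $L$. Their limiting transition frequencies differ. Hence, with probability tending to one, the maximum likelihood at any order below $k$ is exponentially smaller in $L$ than that at order $k$. By regularity and Stirling's formula, $\bar Z^k$ is within a power of $L$ of the latter.

*A fixed order $k'\ge k$.* Call a word of length $k'$ *heavy* if it traces a path in $B$ or in $G$. All other words have bounded counts. For a heavy word, let $J$ be the set of symbols that continue its path in $B$ or $G$. With probability tending to one, its counts $n_j$ are of order $L$ for $j\in J$; they are bounded for $j\notin J$. With $n_J=\sum_{j\in J}n_j$, Stirling's formula gives
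$$Z(n)\asymp L^{-(|J|-1)/2-\sum_{j\notin J}(a_j+n_j)}\prod_{j\in J}(n_j/n_J)^{n_j}.$$

By the central limit theorem for Markov chains, the frequencies $n_j/n_J$ differ from their limits by $O_W(L^{-1/2})$. Hence the product of the last factors, over all heavy words, is $W(x)e^{O_W(1)}$. Every departure from $B$ or $G$ follows a long run there. The sum of the counts $n_j$ with $j\notin J$ is therefore the number $n_0$ of departures, whatever the value of $k'$. Consequently
$$\bar Z^{k'}=W(x)\,L^{-n_0-e(k')}e^{O_W(1)},\qquad e(k')=\sum_{\text{heavy words}}\Big[\frac{|J|-1}{2}+\sum_{j\notin J}a_j\Big].$$
Each summand is positive and depends only on the last $k$ symbols. If $k'>k$, every heavy word of length $k$ has a heavy extension to the left of length $k'$, and $0^k$ has at least two. Thus $e(k')>e(k)$, and $Z^{k'}_T/Z^k_T\to0$. We also obtain a constant $C_0$ such that, with probability tending to one,
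$$Z^k_T\ge L^{-C_0}W(x). \tag{18}$$

*Orders $K\le k'\le\eta R/b$, for a large constant $K$.* Factor $\bar Z^{k'}=X_{k'}Y_{k'}$, where $X_{k'}$ collects the words whose last $k$ symbols form a vertex with at least two outgoing edges in $B$.

The factor $X_{k'}$ is a product of successive predictive probabilities. It includes one for every random choice in the construction, and each other symbol of $x$ is determined by its predecessors. Hence the sum of $X_{k'}(x)$ over the possible samples is at most 1. By Markov's inequality, $\sum_{k'}\alpha_{k'}X_{k'}\le L\,W(x)$ with probability at least $1-1/L$.

To bound $Y_{k'}$, consider the heavy words $h$ of length $K$ that end in $v_0$. Each is always followed by 0, and all its occurrences come after the initial run in $G$. Since $Z(ne_0)Z(n'e_0)\le Z((n+n')e_0)$, the extensions of $h$ contribute together at most $Z(N_he_0)$, where $N_h$ is the count of $h$. With probability tending to one, this is $O(L^{-\min_ja_j})$. The number of such words $h$ tends to infinity with $K$, because $B$ is strongly connected and is not a single cycle. For $K$ large enough, therefore, $Y_{k'}\le L^{-C_0-2}$ simultaneously for all $k'$ in this range, with probability tending to one. By (18), these orders contribute at most $1/L$ to (17).

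*Orders above $\eta R/b$.* The $W$-expectation of $\sum_{k'>\eta R/b}\alpha_{k'}Z^{k'}_T/W(x)$ is at most $\sum_{k'>\eta R/b}\alpha_{k'}$. This is smaller than every power of $1/L$, so by (18) these orders are negligible as well.

This establishes (17) and completes the proof.

I do not know whether part (2) holds for polynomially decreasing weights, or without regularity. It would also be of interest to know whether the failure in Theorems 11 and 12 can occur for mixing processes of positive entropy.
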